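\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage[margin=1in]{geometry}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\me{\mathrm e}
\def\var{\mathrm{var}}
\def\N{\mathrm N}
\def\bbR{\mathbb R}
\def\cT{\mathcal T}
\def\cU{\mathcal U}
\def\cV{\mathcal V}
\def\cK{\mathcal K}
\def\cC{\mathcal C}
\def\cM{\mathcal M}
\newenvironment{prf}{\noindent\textbf{Proof.}}{\hfill$\Box$\vspace{.1in}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\Large Collapsibility and High-dimensional Model-assisted Inference,\\[.05in] with Applications to Instrumental Variables}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Consider an estimand that is an average over covariates, or a ratio of two such averages, of smooth functions of the conditional mean of a bounded vector. Sparse regression models are posited for some smooth features of this mean, which is otherwise only known to lie in a compact set. We determine when such models support uniformly valid inference. Provided that the domain of the estimand contains the convex hull of each level set of the features, the criterion is collapsibility: pooling strata that share the modeled features must leave the averages unchanged. If the criterion fails, no uniformly consistent estimator exists, even with one active regressor. If it holds for each of finitely many models, one estimator has error $O\{n^{-1/2}+s\log(np)/n\}$ whenever any one of them is correct with $s$ active terms among $p$ bounded regressors and coefficients bounded by $n$. No compatibility condition is needed, and nothing is assumed about the wrong models. Under a nondegeneracy condition, the Wald interval is valid when $s\log(np)=o(n^{1/2})$. The rate is minimax for nonlinear estimands in the usual sparse regime with $p\ge n$. This estimator enumerates supports; a polynomial-time version applies when the level sets are convex and pilot estimators attain the usual Lasso rates. With a binary instrument, the only weighted averages of conditional Wald ratios that permit inference from the instrument propensity score alone are the local average treatment effect and its reweightings by functions of that score. For the average treatment effect under effect homogeneity, we obtain an interval valid under any one of four models.

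\section{Introduction}

A confidence interval is called model-assisted if some of the regression models behind it are allowed to be wrong. Sun \& Tan (2020) obtained such intervals for the local average treatment effect (LATE) with high-dimensional covariates. Their intervals need a correct model for the instrument propensity score, while the treatment and outcome models may be misspecified. They also need sparse limits for the misspecified fits and compatibility conditions on the regressors. Their paper closes with two questions. Can the approach cover multi-valued variables and treatment effects identified by other assumptions? And can the intervals be made doubly robust?

Both are cases of a general question: given an estimand, which sets of regression models are enough for valid inference when everything else is left unrestricted? The literature has mostly proceeded one estimand at a time, by finding a robust estimating function and then designing nuisance estimators to suit it. When that construction fails, it does not reveal whether inference is impossible.

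In this article, we answer the question for averages, and ratios of averages, of smooth functions of a finite-dimensional conditional mean. The class includes the LATE, treatment effects identified by an instrument under homogeneity assumptions, and their analogues for instruments and treatments with finitely many levels. The responses and regressors are bounded, the coefficients are at most $n$ in size, and the conditional mean lies in a known compact set, which is an overlap condition. The positive results also use a convexity condition on the domain of the estimand (Assumption~\ref{ass:hull}).

The answer is that a model is enough exactly when the estimand is \emph{collapsible} over strata that agree in the modeled features. Without collapsibility, valid intervals cannot shrink uniformly (Theorem~\ref{thm:imp}). With it, a single construction applies to every estimand and every finite collection of such models. It has error $O\{n^{-1/2}+s\log(np)/n\}$ if any one model is correct and $s$-sparse. Under nondegeneracy, it gives a Wald interval with asymptotically exact coverage when $s\log(np)=o(n^{1/2})$ (Theorem~\ref{thm:main}). The regressors may be arbitrarily collinear, the models may contradict one another, and neither $s$ nor the correct model need be known. For nonlinear estimands the rate cannot be improved when $p\ge n$, $2\le s\le p^\zeta$ with $\zeta<1/2$, and $s\log p\le n/\log^2n$ (Theorem~\ref{thm:lower}). The construction is not polynomial-time, but it has a polynomial-time version when the features have convex level sets and Lasso-type pilot estimators are accurate (Theorem~\ref{thm:poly}).

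For instrumental variables, the criterion shows that the choice of estimand in Sun \& Tan (2020) was forced. Inference based on the instrument propensity score alone extends to no other weighted average of conditional Wald ratios, apart from reweightings by functions of that score. The criterion also gives doubly robust intervals for the LATE with their models, and it identifies models that suffice for the average treatment effect (Section~\ref{sec:iv}).

\vspace{.1in}
{\bf Related work.}
Smucler et al.~(2019) and Ghosh \& Tan (2022) obtained doubly robust intervals in high dimensions when the misspecified fit has a sparse or approximately sparse limit. For average treatment effects, Athey et al.~(2018) allowed an arbitrary propensity score and Wang \& Shah (2020) an arbitrary outcome regression. The closest result is that of Liu et al.~(2023), whose estimator is root-$n$ consistent and asymptotically normal when either of two generalized linear models is sparse and the other function is arbitrary. They also treat the LATE. Thus double robustness for the LATE without a sparse wrong model is not itself new. These methods rest on accurate $L_1$-penalized fits and on the form of particular doubly robust estimating functions. We add a necessary and sufficient condition, a method for all estimands and models that meet it, the removal of compatibility conditions, and a matching lower bound.

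The existence of doubly robust estimating functions, and its connection with convexity, was studied by Robins et al.~(2000), Robins \& Rotnitzky (2001), and Ying (2024). Rotnitzky et al.~(2021) characterized parameters with a mixed bias property. Those results concern estimating functions, whereas ours concern all procedures. Collapsibility is a classical notion (Greenland et al.~1999). Our impossibility proof uses the random-cell argument of Robins \& Ritov (1997). Our rate lower bound uses sparse mixtures, as in Cai \& Guo (2017) and Bradic et al.~(2019).

The estimator combines two existing devices. One is the sequential, variance-stabilized one-step estimator of Luedtke \& van der Laan (2016). The other is defensive forecasting, in which a fixed point makes forecasts pass many tests at once (Vovk et al.~2005; Chernov et al.~2010; Foster \& Hart 2021). Additional calibration of nuisance fits has been used for robust estimation by Benkeser et al.~(2017), Kim et al.~(2022), and van der Laan et al.~(2024). The new ingredient is a pair of tests, derived from collapsibility, that bounds the total bias by the description length of a correct model.

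\section{Background}

\subsection{Estimands} \label{sec:estimands}

Let $(W_t,X_t)$, $t=1,\ldots,n$, be independent copies of $(W,X)$, where $X$ holds the covariates. Let $T=T(W)\in\bbR^d$ be a bounded statistic, $\cT$ the closed convex hull of its range, and $\mu^*(x)=E(T|X=x)$. Given an open set $\cV$ of $\bbR^d$ contained in $\cT$, and functions $F,G$ on $\cV$, the estimand is
\begin{align}
\theta=\frac{E[F\{\mu^*(X)\}]}{E[G\{\mu^*(X)\}]}. \label{eq:theta}
\end{align}
Taking $G\equiv1$ gives a simple average.

In the instrumental variable (IV) setting, $W=(Z,D,Y)$ consists of a binary instrument, a binary treatment, and an outcome in $[0,1]$. Let $T\in\bbR^7$ collect the indicators of three of the four values of $(Z,D)$ and the products of $Y$ with all four indicators. The interior of $\cT$ is smoothly parameterized by seven numbers in $(0,1)$:
\[
\pi=P(Z=1|X),\quad m_z=P(D=1|Z=z,X),\quad m_{az}=E(Y|D=a,Z=z,X),
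\]
for $a,z\in\{0,1\}$. We regard these as functions of $\mu$. Define
\[
y_z=m_zm_{1z}+(1-m_z)m_{0z},\quad \delta=m_1-m_0,\quad \beta=(y_1-y_0)/\delta,
\]
and let $\cV$ be the part of the interior of $\cT$ where $\delta>0$. Under the assumptions of Angrist et al.~(1996) given $X$, the LATE is (\ref{eq:theta}) with $(F,G)=(\delta\beta,\delta)$ (Fr\"olich 2007). The complier mean of the treated outcome has $F=m_1m_{11}-m_0m_{10}$ and $G=\delta$. Under homogeneity assumptions, $(F,G)=(\beta,1)$ gives the average treatment effect (Wang \& Tchetgen Tchetgen 2018), and $(\bar m\beta,\bar m)$ with $\bar m=E(D|X)$ gives the effect on the treated (Robins 1994).

\subsection{Modeling assumptions}

Let $f(x)=\{1,f_1(x),\ldots,f_p(x)\}^\T$ be regressors with $|f_l|\le1$ and $p\ge2$. For $j=1,\ldots,K$, the $j$th working model specifies a feature $\eta_j:\cV\to\bbR^{k_j}$ of the conditional mean:
\begin{align}
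\eta_j\{\mu^*(X)\}=\Gamma^\T f(X), \label{eq:model}
\end{align}
with an unknown $(1+p)\times k_j$ matrix $\Gamma$. Link functions are absorbed into $\eta_j$. For example, $\eta_j=\mathrm{logit}\,\pi$ is a logistic instrument propensity score model. Regressions that are assumed to hold together are stacked in one $\eta_j$. The following assumption is in force throughout.

\begin{ass} \label{ass:smooth}
$F$ and $G$ are three times continuously differentiable on $\cV$, $G>0$, and $F/G$ is not constant. Each $\eta_j$ is twice continuously differentiable, and its Jacobian $\dot\eta_j$ has rank $k_j$ everywhere.
\end{ass}

Fix a compact set $\cU\subset\cV$. For $1\le s\le n$, let $\cM_j(s)$ be the set of laws such that, almost surely, $\mu^*(X)\in\cU$ and (\ref{eq:model}) holds for a matrix $\Gamma$ with entries in $[-n,n]$ and at most $s$ nonzero rows besides the intercept. The law of $X$ and all other features of $\mu^*$ are unrestricted. Write
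\[
\cM(s)=\textstyle\bigcup_{j=1}^K\cM_j(s),\qquad L_n=\log(np).
\]
The objects $T,F,G,\eta_1,\ldots,\eta_K,\cU$ are fixed, whereas $p$, $s$ and the law may vary with $n$. Constants $c,C$ depend only on the fixed objects and on the fixed constants introduced below. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of absolute entries. In all lower bounds, $X\in[-1,1]^p$ and $f(x)=(1,x^\T)^\T$.

\begin{dfn}
The estimand is \emph{collapsible given} $\eta$ if, for both $H=F$ and $H=G$,
\[
H\Big(\sum_ia_i\mu_i\Big)=\sum_ia_iH(\mu_i)
\]
whenever finitely many points $\mu_i\in\cV$ have the same value of $\eta$, $(a_i)$ is a probability vector, and $\sum_ia_i\mu_i\in\cV$.
\end{dfn}

The positive results use the next condition. It is automatic if $\cV$ is convex or if the level sets themselves are convex.

\begin{ass} \label{ass:hull}
The convex hull of every level set of every $\eta_j$ is contained in $\cV$.
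\end{ass}

Under Assumption~\ref{ass:hull}, collapsibility says that $F$ and $G$ are affine on each such hull. Wald intervals further require a variance bounded away from zero.

\begin{ass} \label{ass:var}
For every real $\vartheta$, $\nabla F-\vartheta\nabla G$ has no zero in $\cV$. The smallest eigenvalue of $\var(T|X)$ is almost surely at least a constant $\sigma_0^2>0$.
\end{ass}

\section{Methods and theory}

\subsection{Sequentially calibrated estimation} \label{sec:method}

Suppose that Assumption~\ref{ass:hull} holds. Choose a compact $\cK\subset\cV$ with $\cU$ in its interior. For $e\in\eta_j(\cK)$, let $\cC_j(e)$ be the convex hull of $\{\mu\in\cK:\eta_j(\mu)=e\}$. For other $e$, let $\cC_j(e)$ be one fixed point of $\cK$. By Carath\'eodory's theorem, the union $\cK'$ of all these sets is a compact subset of $\cV$. We multiply $F$ and $G$ by a smooth function that equals 1 near $\cK'$ and has compact support in $\cV$. This leaves $\theta$ unchanged and defines $F,G$ on all of $\bbR^d$. For $H\in\{F,G\}$, put
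\[
\varphi_H(\nu;\mu)=H(\mu)+\nabla H(\mu)^\T(\nu-\mu),\qquad R_H(\mu,\nu)=\varphi_H(\nu;\mu)-H(\nu).
\]
For the LATE, $\varphi_H(T;\mu)$ is the familiar augmented inverse probability weighted score. Its conditional bias is $R_H\{\mu,\mu^*(X)\}$.

The method starts from a finite \emph{library}. Each member $a$ consists of a model index $j$, a guess $e_a(x)$ of $\eta_j\{\mu^*(x)\}$, and a weight $q_a>0$, with $\sum_aq_a\le1$. Given $x$ and $\mu\in\cT$, let $\bar\mu$ be the Euclidean projection of $\mu$ onto $\cC_j\{e_a(x)\}$. At step $t$, the member contributes four \emph{calibration directions},
\begin{align}
b_t(x,\mu)=c_0\big[\,4(\bar\mu-\mu)\pm\kappa_t\{\nabla H(\mu)-\nabla H(\bar\mu)\}\big],\qquad H\in\{F,G\}, \label{eq:dir1}
\end{align}
each with initial weight $w_{0,b}=q_a/8$. The factor $\kappa_t\in(0,1]$ is defined below, and $c_0$ is the constant in (\ref{eq:c0}). We use two libraries.

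The \emph{exhaustive library} contains, for every $j$, all guesses $\Gamma^\T f(x)$ such that $\Gamma$ has entries in $n^{-2}\mathbb Z\cap[-n,n]$ and at most $n$ nonzero rows besides the intercept. A guess with $s$ such rows has
\[
q_a=\{K(n+1)\,p^{s}(2n^3+1)^{k_j(s+1)}\}^{-1}.
\]

The \emph{pilot library} contains one guess $\hat\Gamma_j^\T f(x)$ per model, with $q_a=1/K$, fitted on an independent sample of size $m\le n$. Let $J=\dot\eta_j^\T(\dot\eta_j\dot\eta_j^\T)^{-1}$ and $\lambda=\min\{1,(L_n/n)^{1/2}\}$. With this library we add as directions all columns of
\begin{align}
\pm c_0\lambda\,\kappa_t f_l(x)\,\nabla^2H(\bar\mu)J(\bar\mu),\qquad l=0,\ldots,p,\quad H\in\{F,G\},\quad j=1,\ldots,K, \label{eq:dir2}
\end{align}
where $f_0=1$. They share a total initial weight of $1/2$ equally.

Let $\Theta=[\min_\cU(F/G)-1,\max_\cU(F/G)+1]$. Fix $\hat\theta_0\in\Theta$ and a constant $v_0>0$, and set $v_1=2v_0$. For $t=1,\ldots,n$, proceed as follows.
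\begin{itemize}
\item[(i)] Set $\kappa_t=\min\{1,(v_0/v_t)^{1/2}\}$ and $V_t(\mu)=\sum_bw_{t-1,b}\,b_t(X_t,\mu)/\sum_bw_{t-1,b}$.
\item[(ii)] Without using $W_t$, find $\hat\mu_t\in\cT$ such that
\begin{align}
V_t(\hat\mu_t)^\T(\nu-\hat\mu_t)\le1/n\quad\text{for all }\nu\in\cT. \label{eq:vi}
\end{align}
\item[(iii)] Update $w_{t,b}=w_{t-1,b}\{1+b_t(X_t,\hat\mu_t)^\T(T_t-\hat\mu_t)\}$.
\item[(iv)] With $\varphi_{H,t}=\varphi_H(T_t;\hat\mu_t)$ and $\hat\psi_t=\varphi_{F,t}-\hat\theta_{t-1}\varphi_{G,t}$, set
\[
v_{t+1}=(1-n^{-1/2})v_t+n^{-1/2}\hat\psi_t^2,\qquad
\hat\theta_t=\frac{\sum_{i\le t}\kappa_i\varphi_{F,i}}{\sum_{i\le t}\kappa_i\varphi_{G,i}},
\]
where $\hat\theta_t$ is truncated to $\Theta$ and equals $\hat\theta_0$ if the denominator vanishes.
\end{itemize}
Step (ii) is a problem in the fixed dimension $d$, and Lemma~\ref{lem:cal} shows that it is always solvable. The estimator and its standard error are
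\[
\hat\theta=\hat\theta_n,\qquad \widehat{\mathrm{se}}=\Big(\sum_{t=1}^n\kappa_t^2\hat\psi_t^2\Big)^{1/2}\Big/\Big|\sum_{t=1}^n\kappa_t\varphi_{G,t}\Big|.
\]
The next proposition summarizes Theorems~\ref{thm:imp}, \ref{thm:main}(i) and \ref{thm:lower}.

\begin{pro} \label{pro:dich}
Suppose that Assumption~\ref{ass:hull} holds, that $\nabla^2F$ and $\nabla^2G$ do not both vanish identically on $\cV$, and that for a fixed $\zeta<1/2$,
\begin{align}
p\ge n,\qquad 2\le s\le p^\zeta,\qquad s\log p\le n/\log^2n. \label{eq:regime}
\end{align}
There is a compact $\cU_0\subset\cV$ such that, if $\cU\supset\cU_0$, then as $n\to\infty$,
\[
\inf_{\tilde\theta}\sup_{\cM(s)}E|\tilde\theta-\theta|\asymp
\begin{cases}
n^{-1/2}+s\log(p)/n,&\text{if the estimand is collapsible given every }\eta_j,\\
1,&\text{otherwise.}
\end{cases}
\]
In the first case, $\hat\theta$ with the exhaustive library attains the rate.
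\end{pro}

\subsection{Theoretical analysis} \label{sec:theory}

We first explain why collapsibility is the relevant property. An unrestricted feature of $\mu^*$ can vary across cells so small that none is observed twice. The data then look exactly as if the cells had been pooled. If pooling changes $\theta$, no procedure can detect the change.

For the converse, let $\nu=\mu^*(X)$ and suppose that some guess is exact, so that $\nu$ and $\bar\mu$ lie in the same convex set $\cC_j(e)$. Since $H$ is affine on that set, its tangent plane at $\bar\mu$ is exact at $\nu$, however far apart the two points are. With $r=|\bar\mu-\mu|$, it follows that
\begin{align}
R_H(\mu,\nu)=\{\nabla H(\mu)-\nabla H(\bar\mu)\}^\T(\nu-\mu)+O(r^2),\qquad r^2\le(\bar\mu-\mu)^\T(\nu-\mu). \label{eq:idea}
\end{align}
The unknown $\nu$ enters the two inner products linearly. Each is therefore the conditional mean of an observable residual, and these residuals are what (\ref{eq:dir1}) tests. Their variances are $O(r^2)$, the same order as the drift in the second inequality. As a result, an accumulated bias larger than order $\log(1/q_a)$ would make a weight $w_{t,b}$ large, which (\ref{eq:vi}) prevents. The forecasts $\hat\mu_t$ need not converge for this argument to work.

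We now state the formal results. Proofs are in the Supplement.

\begin{thm} \label{thm:imp}
Suppose that the estimand is not collapsible given $\eta_j$. There exist a finite set $\cU_0\subset\cV$ and $c>0$ such that the following holds for $\cU\supset\cU_0$ and all large $n$. Every estimator has $\sup_{\cM_j(1)}E|\tilde\theta-\theta|\ge c$. Moreover, there is $P_0\in\cM_j(1)$ under which every interval with coverage at least $1-\alpha$ throughout $\cM_j(1)$ has length at least $c$ with probability at least $1-2\alpha$.
\end{thm}

\begin{thm} \label{thm:main}
Suppose that Assumption~\ref{ass:hull} holds and the estimand is collapsible given each of $\eta_1,\ldots,\eta_K$. Use the exhaustive library.
\begin{itemize}
\item[(i)] For all $1\le s\le n$, \ $\sup_{\cM(s)}E|\hat\theta-\theta|\le C(n^{-1/2}+sL_n/n)$.
\item[(ii)] If $sL_n=o(n^{1/2})$ and $v_0$ is a sufficiently small constant, then
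\begin{align}
(\hat\theta-\theta)/\widehat{\mathrm{se}}\to_{\mathcal D}\N(0,1),\qquad \widehat{\mathrm{se}}=O_p(n^{-1/2}), \label{eq:clt}
\end{align}
uniformly over the laws in $\cM(s)$ that satisfy Assumption~\ref{ass:var}.
\item[(iii)] In the setting of (ii), suppose that the law also belongs to $\cM_{j'}(s')$, where $\eta_{j'}$ is injective and $s'L_n=o(n)$. Then
\begin{align}
\hat\theta-\theta=\frac1n\sum_{t=1}^n\frac{\varphi_F\{T_t;\mu^*(X_t)\}-\theta\,\varphi_G\{T_t;\mu^*(X_t)\}}{E[G\{\mu^*(X)\}]}+o_p(n^{-1/2}). \label{eq:eff}
\end{align}
\end{itemize}
\end{thm}

The summand in (\ref{eq:eff}) is the nonparametric efficient influence function. An injective feature satisfies collapsibility and Assumption~\ref{ass:hull} trivially, so a model for the whole of $\mu^*$ can always be added to the collection.

The exhaustive library is exponentially large. The directions (\ref{eq:dir2}) replace enumeration by a linear correction around a pilot fit.

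\begin{thm} \label{thm:poly}
Suppose that every $\eta_j$ has convex level sets and the estimand is collapsible given each. Use the pilot library with a sufficiently small constant $v_0$. Consider a sequence of laws satisfying Assumption~\ref{ass:var} and belonging to $\cM_j(s)$, with $j$ unknown, along which
\begin{align}
\|\hat\Gamma_j-\Gamma\|_1=O_p\{s(L_n/m)^{1/2}\},\qquad \int|(\hat\Gamma_j-\Gamma)^\T f|^2\,\mathrm dP_X=O_p(sL_n/m). \label{eq:pilot}
\end{align}
If $sL_n=o(m/n^{1/2})$, then (\ref{eq:clt}) holds. If in addition $\int|\hat\Gamma_{j'}^\T f-\eta_{j'}(\mu^*)|^2\,\mathrm dP_X\to_p0$ for an injective $\eta_{j'}$, then (\ref{eq:eff}) holds. Given the pilots, the method needs $O(pn^{d+1})$ arithmetic operations and evaluations of fixed maps of fixed dimension.
\end{thm}

Condition (\ref{eq:pilot}) is imposed on the correct model only. It states the usual Lasso rates for a correctly specified generalized linear model under a compatibility condition (B\"uhlmann \& van de Geer 2011, Chapter 6). Whenever $sL_n=o(n^{1/2})$, the requirement on $m$ can be met with $m=o(n)$, so the pilot sample has no first-order cost.

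\begin{thm} \label{thm:lower}
Suppose that $\nabla^2F$ and $\nabla^2G$ do not both vanish identically on $\cV$. For each $j$ there is a compact $\cU_0\subset\cV$ such that, for $\cU\supset\cU_0$, under (\ref{eq:regime}) and for large $n$,
\[
\inf_{\tilde\theta}\sup_{\cM_j(s)}E|\tilde\theta-\theta|\ge c\,\{n^{-1/2}+s\log(p)/n\}.
\]
\end{thm}

\begin{rem}[On the cost of robustness]
Theorem~\ref{thm:lower} applies to each model separately, including an injective one. In regime (\ref{eq:regime}), the rate of Theorem~\ref{thm:main} therefore cannot be improved by knowing which model is correct, or even by knowing that all of $\mu^*$ follows a sparse model.
\end{rem}

\begin{rem}[On incompatible models]
Robust estimating functions are usually built from variation independent models, so that all fits can be combined into one law. Here the sets $\cC_j(e)$ for different models need not intersect. The method never has to find a law that satisfies two models at once.
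\end{rem}

\section{Instrumental variable estimands} \label{sec:iv}

Return to the IV setting of Section~\ref{sec:estimands}. Collapsibility depends only on the level sets of a feature, so we omit link functions. For the four estimands listed there, Assumption~\ref{ass:var} holds if $\var(Y|Z,D,X)$ is bounded away from zero, which is automatic for binary $Y$.

\begin{pro} \label{pro:iv}
\begin{itemize}
\item[(i)] The LATE is collapsible given $\eta$ if and only if, on each level set of $\eta$, either $\pi$ or $(m_0,m_1,y_0,y_1)$ is constant. Assumption~\ref{ass:hull} then holds for $\eta$.
\item[(ii)] A weighted average of conditional Wald ratios, $(F,G)=(G\beta,G)$, is collapsible given $\pi$ if and only if $G=g(\pi)\delta$ for some function $g$.
\item[(iii)] The average $E(\beta)$ is collapsible given each of
\[
(\pi,\delta),\qquad(\pi,\beta),\qquad(\beta,\delta,m_0,y_0),\qquad\{E(D|X),E(Y|X),\mathrm{cov}(Z,D|X)\},
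\]
and these features have convex level sets.
\end{itemize}
\end{pro}

Take $\eta_1=\pi$ and $\eta_2=(m_z,m_{az})_{a,z}$, the features modeled by Sun \& Tan (2020), and $\eta_3=(\eta_1,\eta_2)$. All three have convex level sets. By part (i), Theorems~\ref{thm:main} and \ref{thm:poly} give doubly robust Wald intervals for the LATE. With the exhaustive library, the estimator is efficient if both models are correct, one with sparsity $o(n^{1/2}/L_n)$ and the other with sparsity $o(n/L_n)$. The same holds for the complier mean of the treated outcome. Part (i) also shows that no reparameterization can offer a third source of protection.

By part (ii) and Theorem~\ref{thm:imp}, inference based only on the instrument propensity score is impossible for the average treatment effect and for the effect on the treated. For the average treatment effect, the proof shows this even when the instrument is known to be a fair coin and effects are homogeneous across compliance types given $X$.

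Part (iii) gives models that do suffice. The first three are those of the triply robust estimator of Wang \& Tchetgen Tchetgen (2018). Theorem~\ref{thm:main} yields one high-dimensional Wald interval that is valid if any of the four is correct and sufficiently sparse.

\begin{rem}[On multi-valued variables]
Instruments and treatments with finitely many levels only enlarge $T$. Any linear combination of the regressions $E\{h(D,Y)|Z=z,X\}$, for fixed bounded $h$, is affine given the instrument probabilities and constant given those regressions. Theorems~\ref{thm:main} and \ref{thm:poly} therefore apply, under their stated conditions, to ratios of averages of such combinations.
\end{rem}

\section{Conclusion}

For estimands of the form (\ref{eq:theta}) under Assumption~\ref{ass:hull}, whether a sparse model supports uniformly valid inference is decided by a finite-dimensional identity. All models that pass this check can be used together at no cost in rate. Several restrictions remain. We have assumed bounded responses and a known compact set $\cU$, which excludes weak instruments. Estimands that involve continuous mediators or continuous time-varying covariates fall outside (\ref{eq:theta}). The estimator depends on the order of the observations, its constants were chosen for the proofs, and we have not studied it numerically. We do not know whether Theorem~\ref{thm:main} can be achieved in polynomial time without a compatibility condition.

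\vspace{.2in}
\centerline{\bf\Large References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Angrist, J.D., Imbens, G.W. and Rubin, D.B. (1996) Identification of causal effects using instrumental variables, {\em Journal of the American Statistical Association}, 91, 444--455.
\item Athey, S., Imbens, G.W. and Wager, S. (2018) Approximate residual balancing: Debiased inference of average treatment effects in high dimensions, {\em Journal of the Royal Statistical Society}, Ser.~B, 80, 597--623.
\item Benkeser, D., Carone, M., van der Laan, M.J. and Gilbert, P.B. (2017) Doubly robust nonparametric inference on the average treatment effect, {\em Biometrika}, 104, 863--880.
\item Bradic, J., Chernozhukov, V., Newey, W.K. and Zhu, Y. (2019) Minimax semiparametric learning with approximate sparsity, arXiv:1912.12213.
\item B\"uhlmann, P. and van de Geer, S. (2011) {\em Statistics for High-Dimensional Data}, Springer.
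\item Cai, T.T. and Guo, Z. (2017) Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity, {\em Annals of Statistics}, 45, 615--646.
\item Chernov, A., Kalnishkan, Y., Zhdanov, F. and Vovk, V. (2010) Supermartingales in prediction with expert advice, {\em Theoretical Computer Science}, 411, 2647--2669.
\item Foster, D.P. and Hart, S. (2021) Forecast hedging and calibration, {\em Journal of Political Economy}, 129, 3447--3490.
\item Fr\"olich, M. (2007) Nonparametric IV estimation of local average treatment effects with covariates, {\em Journal of Econometrics}, 139, 35--75.
\item Ghosh, S. and Tan, Z. (2022) Doubly robust semiparametric inference using regularized calibrated estimation with high-dimensional data, {\em Bernoulli}, 28, 1675--1703.
\item Gibbs, I. and Cand\`es, E. (2021) Adaptive conformal inference under distribution shift, {\em Advances in Neural Information Processing Systems}, 34.
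\item Greenland, S., Robins, J.M. and Pearl, J. (1999) Confounding and collapsibility in causal inference, {\em Statistical Science}, 14, 29--46.
\item Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables, {\em Journal of the American Statistical Association}, 58, 13--30.
\item Kim, M.P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022) Universal adaptability: Target-independent inference that competes with propensity scoring, {\em Proceedings of the National Academy of Sciences}, 119.
\item Liu, L., Wang, X. and Wang, Y. (2023) Root-$n$ consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity, arXiv:2305.04174.
\item Luedtke, A.R. and van der Laan, M.J. (2016) Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy, {\em Annals of Statistics}, 44, 713--742.
\item McLeish, D.L. (1974) Dependent central limit theorems and invariance principles, {\em Annals of Probability}, 2, 620--628.
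\item Robins, J.M. (1994) Correcting for non-compliance in randomized trials using structural nested mean models, {\em Communications in Statistics}, 23, 2379--2412.
\item Robins, J.M. and Ritov, Y. (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, {\em Statistics in Medicine}, 16, 285--319.
\item Robins, J.M. and Rotnitzky, A. (2001) Comment on ``Inference for semiparametric models: Some questions and an answer,'' {\em Statistica Sinica}, 11, 920--936.
\item Robins, J.M., Rotnitzky, A. and van der Laan, M.J. (2000) Comment on ``On profile likelihood,'' {\em Journal of the American Statistical Association}, 95, 477--482.
\item Rotnitzky, A., Smucler, E. and Robins, J.M. (2021) Characterization of parameters with a mixed bias property, {\em Biometrika}, 108, 231--238.
\item Smucler, E., Rotnitzky, A. and Robins, J.M. (2019) A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts, arXiv:1904.03737.
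\item Sun, B. and Tan, Z. (2020) High-dimensional model-assisted inference for local average treatment effects with instrumental variables, arXiv:2009.09286.
\item van der Laan, L., Luedtke, A. and Carone, M. (2024) Doubly robust inference via calibration, arXiv:2411.02771.
\item Vovk, V., Takemura, A. and Shafer, G. (2005) Defensive forecasting, {\em Proceedings of AISTATS}.
\item Wang, L. and Tchetgen Tchetgen, E. (2018) Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables, {\em Journal of the Royal Statistical Society}, Ser.~B, 80, 531--550.
\item Wang, Y. and Shah, R.D. (2020) Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders, arXiv:2011.08661.
\item Ying, A. (2024) A geometric perspective on double robustness by semiparametric theory and information geometry, arXiv preprint.
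\end{description}}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{\Roman{section}}
\begin{center}{\Large Supplementary Material}\end{center}

\section{Technical details}

Write $\mu_t^*=\mu^*(X_t)$ and let $\rho$ be the diameter of $\cT$. Let $\mathcal F_t$ be generated by the pilot sample, if any, and the first $t$ observations. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $X_t$. Then $\kappa_t$ is $\mathcal F_{t-1}$-measurable and $\hat\mu_t$ is $\mathcal G_t$-measurable.

\subsection{Geometric and probability lemmas}

In this subsection and the next, Assumption~\ref{ass:hull} and collapsibility hold for every $\eta_j$. The first lemma extends (\ref{eq:idea}) to inexact guesses.

\begin{lem} \label{lem:geo}
For $\mu\in\cT$, $\nu\in\cU$ and $e\in\bbR^{k_j}$, let $\bar\mu$ be the projection of $\mu$ onto $\cC_j(e)$, and put
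\[
r=|\bar\mu-\mu|,\quad\Delta=\eta_j(\nu)-e,\quad g_H=\nabla H(\mu)-\nabla H(\bar\mu),\quad B_H=\nabla^2H(\bar\mu)J(\bar\mu).
\]
There is a constant $C_1$ such that $|g_H|\le C_1r$, $B_H$ has operator norm at most $C_1$, $\mathrm{dist}\{\nu,\cC_j(e)\}\le C_1|\Delta|$, and
\begin{align}
(\bar\mu-\mu)^\T(\nu-\mu)&\ge r^2/2-C_1|\Delta|^2, \label{eq:g1}\\
|R_H(\mu,\nu)-g_H^\T(\nu-\mu)|&\le C_1(r^2+|\Delta|). \label{eq:g2}
\end{align}
If $\eta_j$ has convex level sets, then also
\begin{align}
|R_H(\mu,\nu)-(g_H-B_H\Delta)^\T(\nu-\mu)|\le C_1(r^2+|\Delta|^2). \label{eq:g3}
\end{align}
\end{lem}

\begin{prf}
The bounds on $g_H$ and $B_H$ follow from smoothness and compactness. For $u\in\cK'$, the map $z\mapsto\eta_j\{u+J(u)z\}$ has identity derivative at 0 and second derivatives bounded near 0, uniformly in $u$. By the inverse function theorem, there is $\epsilon_0>0$ such that for $u\in\cK'$ and $|z|\le\epsilon_0$ one can find $u'$ with
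\begin{align}
\eta_j(u')=\eta_j(u)+z,\qquad|u'-u-J(u)z|\le C|z|^2. \label{eq:move}
\end{align}
Take $\epsilon_0$ so small that the cutoff equals 1 near $u'$, and $u'\in\cK$ whenever $u\in\cU$.

If $|\Delta|\le\epsilon_0$, then (\ref{eq:move}) with $(u,z)=(\nu,-\Delta)$ shows that $e\in\eta_j(\cK)$ and gives $\nu'\in\cC_j(e)$ with $|\nu'-\nu|\le C|\Delta|$. If $|\Delta|>\epsilon_0$, any $\nu'\in\cC_j(e)$ satisfies this bound with $C=\rho/\epsilon_0$. Projection onto a convex set gives $(\bar\mu-\mu)^\T(\nu'-\mu)\ge r^2$. The left side of (\ref{eq:g1}) is therefore at least $r^2-Cr|\Delta|$, which proves (\ref{eq:g1}).

Direct calculation gives
\begin{align}
R_H(\mu,\nu)=g_H^\T(\nu-\mu)-R_H(\bar\mu,\mu)+R_H(\bar\mu,\nu), \label{eq:three}
\end{align}
and $|R_H(\bar\mu,\mu)|\le Cr^2$ by Taylor's theorem. Since $H$ is affine on the segment from $\bar\mu$ to $\nu'$, we have $R_H(\bar\mu,\nu')=0$. As $R_H$ is Lipschitz in its second argument, $|R_H(\bar\mu,\nu)|\le C|\Delta|$. This proves (\ref{eq:g2}).

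For $|\Delta|>\epsilon_0$, (\ref{eq:g3}) follows from (\ref{eq:g2}). For $|\Delta|\le\epsilon_0$, convexity of the level sets gives $\eta_j(\bar\mu)=e$. Apply (\ref{eq:move}) with $(u,z)=(\bar\mu,\Delta)$. The resulting $u'$ lies in the level set of $\nu$. The original $H$ is affine on that level set, and the cutoff equals 1 near $u'$ and $\nu$, so $R_H(u',\nu)=0$. The gradient of $u\mapsto R_H(u,\nu)$ is $\nabla^2H(u)(\nu-u)$, which is Lipschitz. Hence
\[
R_H(\bar\mu,\nu)=-(B_H\Delta)^\T(\nu-\bar\mu)+O(|\Delta|^2)=-(B_H\Delta)^\T(\nu-\mu)+O(r^2+|\Delta|^2).
\]
Substitution in (\ref{eq:three}) yields (\ref{eq:g3}).
\end{prf}

We fix
\begin{align}
c_0=\{2(1+\rho)^2(4+C_1)^2\}^{-1}. \label{eq:c0}
\end{align}
Then every direction satisfies $\rho|b_t|\le1/2$, so all weights remain positive. The directions (\ref{eq:dir1}) also satisfy $2\rho^2|b_t|^2\le c_0r^2$. The next lemma is the defensive forecasting argument.

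\begin{lem} \label{lem:cal}
A fixed grid of $O(n^d)$ points of $\cT$ always contains a solution of (\ref{eq:vi}). Writing $b_i=b_i(X_i,\hat\mu_i)$, there is a random variable $\Xi\ge0$ with $P(\Xi>u)\le\me^{-u}$ such that, for all directions $b$ and all $t\le n$,
\[
\sum_{i\le t}\big\{b_i^\T(\mu_i^*-\hat\mu_i)-2\rho^2|b_i|^2\big\}\le1+2\log(1/w_{0,b})+\Xi.
\]
\end{lem}

\begin{prf}
Projections onto convex sets are 1-Lipschitz. The directions, and hence $V_t$, are therefore bounded and Lipschitz in $\mu$ with uniform constants. By Brouwer's theorem, the map sending $\mu$ to the projection of $\mu+V_t(\mu)$ onto $\cT$ has a fixed point. At that point, $\max_{\nu\in\cT}V_t(\mu)^\T(\nu-\mu)=0$. This maximum is Lipschitz in $\mu$, so a $(c/n)$-net of $\cT$ contains a solution of (\ref{eq:vi}). Taking the first such point makes $\hat\mu_t$ measurable.

Let $h_i=b_i^\T(T_i-\hat\mu_i)$. Since $T_t\in\cT$, (\ref{eq:vi}) gives $\sum_bw_{t,b}\le(1+1/n)^t\le\me$. Hence $\prod_{i\le t}(1+h_i)\le\me/w_{0,b}$. As $(1+h)^{-1}\le1-h+2h^2$ for $|h|\le1/2$,
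\[
E\{(1+h_i)^{-1}|\mathcal G_i\}\le\exp\{-b_i^\T(\mu_i^*-\hat\mu_i)+2\rho^2|b_i|^2\}.
\]
If $A_t$ denotes the sum in the lemma, then $\me^{A_t}\prod_{i\le t}(1+h_i)^{-1}$ is a positive supermartingale starting at 1. By Ville's inequality, it ever exceeds $\me^u/w_{0,b}$ with probability at most $w_{0,b}\me^{-u}$. A union bound over $b$ completes the proof.
\end{prf}

For a library member $a$ with model index $j$, let $r_t,\Delta_t,g_{H,t},B_{H,t}$ be the quantities of Lemma~\ref{lem:geo} at $(\mu,\nu,e)=\{\hat\mu_t,\mu_t^*,e_a(X_t)\}$. Put $R_{H,t}=R_H(\hat\mu_t,\mu_t^*)$ and
\[
\Lambda_a=\sum_{t=1}^n(r_t^2+|\Delta_t|^2)+\max_{H\in\{F,G\}}\max_{t\le n}\Big|\sum_{i\le t}\kappa_iR_{H,i}\Big|.
\]

\begin{lem} \label{lem:bias}
For every library member,
\begin{align}
\sum_{t=1}^nr_t^2+\max_{H,t}\Big|\sum_{i\le t}\kappa_ig_{H,i}^\T(\mu_i^*-\hat\mu_i)\Big|\le C\Big\{1+\log(1/q_a)+\Xi+\sum_{t=1}^n|\Delta_t|^2\Big\}. \label{eq:basic}
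\end{align}
For a law in $\cM_j(s)$, the exhaustive library has a member with index $j$ and $E\Lambda_a\le CsL_n$. In the setting of Theorem~\ref{thm:poly}, the $j$th pilot has $\Lambda_a=o_p(n^{1/2})$.
\end{lem}

\begin{prf}
Apply Lemma~\ref{lem:cal} to (\ref{eq:dir1}), divide by $c_0$, and use (\ref{eq:g1}) and $2\rho^2|b_i|^2\le c_0r_i^2$. For both signs and all $t$,
\[
\sum_{i\le t}r_i^2\pm\sum_{i\le t}\kappa_ig_{H,i}^\T(\mu_i^*-\hat\mu_i)\le c_0^{-1}\{1+2\log(8/q_a)+\Xi\}+4C_1\sum_{i\le t}|\Delta_i|^2.
\]
This gives (\ref{eq:basic}).

In the exhaustive library, round the true $\Gamma$ to the grid. Then $|\Delta_t|\le d^{1/2}(s+1)/n^2\le2d^{1/2}/n$ and $\log(1/q_a)\le CsL_n$. The bound on $E\Lambda_a$ follows from (\ref{eq:basic}) and (\ref{eq:g2}).

In the pilot library, $\lambda=(L_n/n)^{1/2}$ for large $n$. The directions (\ref{eq:dir2}) have $|b_i|\le C\lambda$ and $\log(1/w_{0,b})\le CL_n$. By Lemma~\ref{lem:cal}, every entry of $\sum_{i\le t}\kappa_if_l(X_i)B_{H,i}^\T(\mu_i^*-\hat\mu_i)$ is at most $C(1+\Xi)(nL_n)^{1/2}$ in absolute value, for all $l$ and $t$. Since $\Delta_i=(\Gamma-\hat\Gamma_j)^\T f(X_i)$, inequalities (\ref{eq:g3}) and (\ref{eq:basic}) give
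\[
\Lambda_a\le C(1+\Xi)\big\{1+\|\hat\Gamma_j-\Gamma\|_1(nL_n)^{1/2}\big\}+C\sum_{t=1}^n|\Delta_t|^2.
\]
By (\ref{eq:pilot}) and Markov's inequality given the pilot sample, this is $O_p(sL_nn/m)=o_p(n^{1/2})$.
\end{prf}

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:poly}}

{\it Step 1: the error bound.}
We have
\begin{align}
\varphi_{H,t}=E\{H(\mu_t^*)\}+R_{H,t}+\xi_{H,t}, \label{eq:dec}
\end{align}
where
\[
\xi_{H,t}=\nabla H(\hat\mu_t)^\T(T_t-\mu_t^*)+H(\mu_t^*)-E\{H(\mu_t^*)\}
\]
is a bounded martingale difference for $(\mathcal F_t)$. The $\hat\psi_t$ are bounded, so $v_t\le C$ and $c\le\kappa_t\le1$. Let $M=\max_{H,t}|\sum_{i\le t}\kappa_i\xi_{H,i}|$. Doob's inequality gives $EM\le Cn^{1/2}$.

By (\ref{eq:dec}), the $\kappa$-weighted average of $\varphi_{H,1},\ldots,\varphi_{H,t}$ differs from $E\{H(\mu_1^*)\}$ by at most $C(M+\Lambda_a)/t$. Also $E\{G(\mu_1^*)\}\ge\min_\cU G>0$, and $\hat\theta_t$ and $\theta$ lie in the bounded set $\Theta$. Therefore
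\begin{align}
|\hat\theta_t-\theta|\le C\min\{1,(M+\Lambda_a)/t\}. \label{eq:run}
\end{align}
With $t=n$, Lemma~\ref{lem:bias} proves Theorem~\ref{thm:main}(i).

For the remaining steps, take any sequence of laws allowed in Theorem~\ref{thm:main}(ii) or Theorem~\ref{thm:poly}. Lemma~\ref{lem:bias} supplies a member with $\Lambda_a=o_p(n^{1/2})$. Put $\epsilon=n^{-1/2}$.

\vspace{.05in}
{\it Step 2: the running variance stays above $v_0$.}
Let $c_1>0$ be the minimum of $|\nabla F-\vartheta\nabla G|$ over $\cK'\times\Theta$, and take $v_0\le\sigma_0^2c_1^2/4$. Since $\hat\mu_t$ is within $r_t$ of $\cK'$, Assumption~\ref{ass:var} gives
\[
E(\hat\psi_t^2|\mathcal G_t)\ge\sigma_0^2\,|\nabla F(\hat\mu_t)-\hat\theta_{t-1}\nabla G(\hat\mu_t)|^2\ge2v_0-Cr_t^2.
\]
The recursion for $v_t$ unfolds to
\begin{align}
v_t=(1-\epsilon)^{t-1}2v_0+\sum_{i<t}\epsilon(1-\epsilon)^{t-1-i}\hat\psi_i^2. \label{eq:ema}
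\end{align}
The squared coefficients in the sum add up to at most $\epsilon$. By Azuma's inequality and a union bound, replacing each $\hat\psi_i^2$ by $E(\hat\psi_i^2|\mathcal G_i)$ changes (\ref{eq:ema}) by $O_p\{(\epsilon\log n)^{1/2}\}$, uniformly in $t\le n+1$. Hence
\[
\min_tv_t\ge2v_0-C\epsilon\Lambda_a-o_p(1)=2v_0-o_p(1).
\]

{\it Step 3: asymptotic normality.}
We use a telescoping argument of the kind in Gibbs \& Cand\`es (2021). On the event $\min_tv_t\ge v_0$, we have $\kappa_t^2=v_0/v_t$ and
\[
\log(v_{t+1}/v_t)=\epsilon(\hat\psi_t^2/v_t-1)+O(\epsilon^2).
\]
The left sides sum to $O(1)$, so $\sum_t(\hat\psi_t^2/v_t-1)=O(n^{1/2})$. Thus
\begin{align}
n^{-1}\sum_t\kappa_t^2\hat\psi_t^2\to_pv_0. \label{eq:qv}
\end{align}

Let $\xi_t=\xi_{F,t}-\theta\xi_{G,t}$ and $R_t=R_{F,t}-\theta R_{G,t}$. By (\ref{eq:dec}) and the definition of $\theta$,
\[
\hat\psi_t-\xi_t=R_t-(\hat\theta_{t-1}-\theta)\varphi_{G,t}.
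\]
Inequality (\ref{eq:g2}) gives $|R_t|\le C(r_t+|\Delta_t|)$. With (\ref{eq:run}), this shows that $n^{-1}\sum_t(\hat\psi_t-\xi_t)^2\to_p0$. So (\ref{eq:qv}) also holds with $\xi_t$ in place of $\hat\psi_t$.

A martingale difference array that is uniformly $O(n^{-1/2})$, and whose sum of squares tends in probability to a constant, has an asymptotically normal sum with that constant as variance (McLeish 1974). Hence $n^{-1/2}\sum_t\kappa_t\xi_t\to_{\mathcal D}\N(0,v_0)$. By Step 1, with probability tending to one, $\sum_t\kappa_t\varphi_{G,t}\ge cn$ and the truncation of $\hat\theta$ is inactive. Then
\begin{align}
\hat\theta-\theta=\frac{\sum_t\kappa_t\xi_t+O(\Lambda_a)}{\sum_t\kappa_t\varphi_{G,t}}, \label{eq:final}
\end{align}
and (\ref{eq:clt}) follows. The sequence of laws was arbitrary, which gives uniformity.

\vspace{.05in}
{\it Step 4: efficiency.}
For injective $\eta_{j'}$, each $\cC_{j'}(e)$ is a single point. For a member with this index, Lemma~\ref{lem:geo} gives $|\hat\mu_t-\mu_t^*|\le r_t+C_1|\Delta_t|$. Under the additional condition of either theorem, Lemma~\ref{lem:bias} then yields $n^{-1}\sum_t|\hat\mu_t-\mu_t^*|^2\to_p0$.

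Let $\xi_t^*$ be the numerator in (\ref{eq:eff}) and $\sigma^2=E(\xi_t^{*2})\ge4v_0$. The averages over $t$ of $(\xi_t-\xi_t^*)^2$ and $|\hat\psi_t^2-\xi_t^{*2}|$ tend to 0 in probability. In (\ref{eq:ema}), the coefficients of a given $\hat\psi_i^2$ sum over $t$ to at most 1, and the $\xi_i^{*2}$ are independent and bounded. Hence $n^{-1}\sum_t|v_t-\sigma^2|\to_p0$.

With $\kappa=v_0^{1/2}/\sigma$, boundedness now gives $n^{-1}\sum_tE(\kappa_t\xi_t-\kappa\xi_t^*)^2\to0$. These terms are martingale differences, so $\sum_t\kappa_t\xi_t=\kappa\sum_t\xi_t^*+o_p(n^{1/2})$. Also $n^{-1}\sum_t\kappa_t\varphi_{G,t}=\kappa E\{G(\mu_1^*)\}+o_p(1)$. Substitution in (\ref{eq:final}) gives (\ref{eq:eff}).

Finally, with the pilot library each of the $n$ steps evaluates $O(p)$ directions at $O(n^d)$ grid points. This gives the operation count in Theorem~\ref{thm:poly}. \hfill$\Box$

\subsection{Proofs of Theorems~\ref{thm:imp} and \ref{thm:lower}}

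Here $F$ and $G$ are the original functions on $\cV$. We use a standard testing bound.

\begin{lem} \label{lem:test}
Let a model contain $P_0$ and the support of a prior. Suppose that $|\theta(P)-\theta(P_0)|\ge\gamma$ with prior probability at least $1-\epsilon$, and that the prior mixture of $P^{\otimes n}$ is within total variation $\epsilon$ of $P_0^{\otimes n}$. Then every estimator has maximal mean absolute error at least $\gamma(1-2\epsilon)/4$. Every interval with coverage $1-\alpha$ over the model has length at least $\gamma$ with $P_0$-probability at least $1-2\alpha-2\epsilon$.
\end{lem}

\begin{prf}
Consider the event $|\tilde\theta-\theta(P_0)|\ge\gamma/2$. Its probability under $P_0$ and that of its complement under the mixture sum to at least $1-\epsilon$. The two probabilities of an error of at least $\gamma/2$ therefore sum to at least $1-2\epsilon$, which gives the first claim. The interval contains a point at distance at least $\gamma$ from $\theta(P_0)$ with probability at least $1-\alpha-\epsilon$ under the mixture, and hence at least $1-\alpha-2\epsilon$ under $P_0$. It contains $\theta(P_0)$ with $P_0$-probability at least $1-\alpha$.
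\end{prf}

Every point of $\cV$ is interior to $\cT$, and so is the mean of $T$ under a law of $W$ for which $T$ has nonsingular covariance. Given $\mu_0\in\cV$, choose $\mu'\in\cV$ with $(F/G)(\mu')\ne(F/G)(\mu_0)$, and a law $Q'$ with mean $\mu'$. The function
\[
\theta_\omega=\frac{\omega F(\mu_0)+(1-\omega)F(\mu')}{\omega G(\mu_0)+(1-\omega)G(\mu')}
\]
has nonzero derivative on $(0,1)$. Thus, for any pair $(D_F,D_G)\ne(0,0)$, some $\omega\in(0,1)$ satisfies
\begin{align}
D_F-\theta_\omega D_G\ne0. \label{eq:omega}
\end{align}
In both constructions, the first covariate $X^{(1)}$ is Bernoulli$(\omega)$, and $W$ has law $Q'$ when $X^{(1)}=0$.

\vspace{.1in}
\noindent{\bf Proof of Theorem~\ref{thm:imp}.}
Take points $\mu_i$ and weights $a_i$, $i\ge1$, that violate collapsibility. Put $\mu_0=\sum_ia_i\mu_i$ and $D_H=\sum_ia_iH(\mu_i)-H(\mu_0)$, and choose $\omega$ by (\ref{eq:omega}). Let $Q_i$ have mean $\mu_i$, and let $\cU_0$ consist of $\mu'$, $\mu_0$ and the $\mu_i$. Let the other covariates be independent and uniform on $[0,1]$.

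Under $P_0$, $W$ has law $\sum_ia_iQ_i$ when $X^{(1)}=1$. For the prior, split the range of $X^{(2)}$ into $N$ equal cells, and label each cell $i$ with probability $a_i$, independently. When $X^{(1)}=1$ and $X^{(2)}$ falls in a cell labeled $i$, let $W$ have law $Q_i$. Under all these laws, $\eta_j\{\mu^*(X)\}$ depends only on $X^{(1)}$. They therefore belong to $\cM_j(1)$ for large $n$, whatever $N$ is.

Given covariates that occupy $n$ distinct cells, the mixture and $P_0^{\otimes n}$ coincide. Their total variation distance is thus at most $n^2/N$. As $N\to\infty$, the law of large numbers gives
\[
\theta(P)-\theta(P_0)\to\frac{\omega(D_F-\theta_\omega D_G)}{\omega\sum_ia_iG(\mu_i)+(1-\omega)G(\mu')}\ne0
\]
in prior probability. Apply Lemma~\ref{lem:test} with $\gamma$ equal to half the absolute value of this limit, and let $N\to\infty$. \hfill$\Box$

\vspace{.1in}
\noindent{\bf Proof of Theorem~\ref{thm:lower}.}
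Choose $\mu_0$ and $h\in\bbR^d$ such that $D_H=h^\T\nabla^2H(\mu_0)h$ is nonzero for at least one $H$, and choose $\omega$ by (\ref{eq:omega}). Let $Q$ have mean $\mu_0$ and nonsingular covariance $\Sigma$. For $\mu$ in a small closed ball around $\mu_0$, the law
\[
\mathrm dQ_\mu=\{1+(\mu-\mu_0)^\T\Sigma^{-1}(T-\mu_0)\}\,\mathrm dQ
\]
has mean $\mu$ and density between $1/2$ and $3/2$. Let $\cU_0$ be this ball together with $\mu'$.

First let $W$ have law $Q$ when $X^{(1)}=1$, and compare $\omega$ with $\omega+cn^{-1/2}$. For small $c$, the two sampling distributions are within total variation $1/4$. Lemma~\ref{lem:test} gives a lower bound of order $n^{-1/2}$.

For the second term, complete $\eta_j$ to local coordinates at $\mu_0$ and take a straight line in those coordinates. This gives a twice continuously differentiable curve $\phi$ in the ball, defined for $|u|\le\epsilon_1$, with
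\[
\phi(0)=\mu_0,\qquad\phi'(0)=h,\qquad\eta_j\{\phi(u)\}=\eta_j(\mu_0)+u\,\dot\eta_j(\mu_0)h.
\]
For $l\ge2$, let $X^{(l)}=X^{(1)}\varepsilon_l$ with independent random signs $\varepsilon_l$. Let $S$ be a uniformly chosen subset of $\{2,\ldots,p\}$ of size $s-1$. Put $\tau^2=c_2\log(p)/n$, and let $U_S$ be $\tau\sum_{l\in S}\varepsilon_l$ truncated to $[-\epsilon_1,\epsilon_1]$. By Hoeffding's inequality and (\ref{eq:regime}), truncation has probability at most $2\exp(-c\log^2n)$. Consequently $EU_S^2=(s-1)\tau^2\{1+o(1)\}$, which tends to 0.

Put $\bar\phi=E\phi(U_S)=\mu_0+O(EU_S^2)$, which does not depend on $S$. When $X^{(1)}=1$, let $W$ have law $Q_{\phi(U_S)}$ under $P_S$ and law $Q_{\bar\phi}$ under $P_0$. Since $\phi(U_S)-\bar\phi=hU_S+O(U_S^2+EU_S^2)$, Taylor expansion about $\bar\phi$ gives
\[
E[H\{\phi(U_S)\}]-H(\bar\phi)=\tfrac12\{D_H+O(\epsilon_1)\}EU_S^2.
\]
Also $\theta(P_0)\to\theta_\omega$. For small $\epsilon_1$ and large $n$, (\ref{eq:omega}) therefore gives
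\begin{align}
|\theta(P_S)-\theta(P_0)|\ge cs\tau^2. \label{eq:gap}
\end{align}

Because $Q_\mu$ is affine in $\mu$, there is a bounded nonrandom matrix $A$ with
\[
\int\frac{\mathrm dP_S\,\mathrm dP_{S'}}{\mathrm dP_0}=1+\omega\,E\big[\{\phi(U_S)-\bar\phi\}^\T A\{\phi(U_{S'})-\bar\phi\}\big].
\]
Given the signs in $S\cap S'$, the two factors are independent. Each conditional mean is a centered Lipschitz function of $\tau\sum_{l\in S\cap S'}\varepsilon_l$, so its second moment is at most $C\tau^2|S\cap S'|$. The display is thus at most $1+C_2\tau^2|S\cap S'|$, where $C_2$ does not depend on $c_2$.

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding 1963, Theorem 4). The chi-square divergence of the mixture of $P_S^{\otimes n}$ from $P_0^{\otimes n}$ therefore satisfies
\[
1+\chi^2\le E\exp(C_2n\tau^2|S\cap S'|)\le\exp\{s^2p^{C_2c_2}/(p-1)\}.
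\]
With $c_2=(1/2-\zeta)/C_2$, we obtain $\chi^2\to0$.

Finally, condition each $P_S$ on the event, determined by $X$, that $X^{(1)}=0$ or no truncation occurs. This changes $P_S^{\otimes n}$ by $o(1)$ in total variation and $\theta(P_S)$ by $o(1/n)$. Under the conditioned law, $\eta_j\{\mu^*(X)\}$ is exactly affine in $X^{(1)}$ and $(X^{(l)})_{l\in S}$. So this law belongs to $\cM_j(s)$, as does $P_0$. Lemma~\ref{lem:test} and (\ref{eq:gap}) give a lower bound of order $s\log(p)/n$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{pro:iv}}

The quantities $\pi$, $\pi m_1$, $(1-\pi)m_0$, $\pi y_1$ and $(1-\pi)y_0$ are affine in $\mu$. Hence $m_z$ and $y_z$ are affine on any set where $\pi$ is fixed. Fixing a value of $m_z$, $y_z$ or $m_{az}$ is an affine constraint on $\mu$.

(i) If $\pi$ is constant on a level set, then $\delta$ and $y_1-y_0$ are affine on its hull. If the four regressions are constant on the level set, they are constant on its hull. In both cases $\delta>0$ on the hull. This proves sufficiency and Assumption~\ref{ass:hull}. The same argument with $DY$ in place of $Y$ covers the complier mean.

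Conversely, suppose that two points of a level set have different values of $\pi$. On the segment joining them, parameterized by $\pi$, we have $m_1=A_1+B_1/\pi$ and $m_0=A_0+B_0/(1-\pi)$ for constants $A_z,B_z$. Collapsibility makes $m_1-m_0$ affine in $\pi$ near an endpoint, which forces $B_0=B_1=0$. The same holds for $y_0$ and $y_1$. The two points therefore have the same four regressions. Any third point of the level set differs in $\pi$ from one of them, and so has those regressions too.

(ii) Sufficiency is immediate. Conversely, the level set of $\pi$ is convex and open in a hyperplane. If $G$ and $F=G\beta$ are affine on it, then $F\delta=G\cdot(y_1-y_0)$ is an identity between polynomials on that hyperplane. The polynomials $\delta$ and $y_1-y_0$ have degree one and are not proportional. Hence $\delta$ divides $G$, and $G$ is a constant multiple of $\delta$ there.

This argument is local. It applies within a small ball around a point with $\pi=1/2$ and all $m_{az}=1/2$, with $Y$ binary. In the proof of Theorem~\ref{thm:imp}, all points can then be taken in this ball with $\pi=1/2$. There $\beta$ is near 0, and the implied outcome means of compliers, always-takers and never-takers are near $1/2$. Assign always-takers the untreated mean $m_{10}-\beta$ and never-takers the treated mean $m_{01}+\beta$. This produces potential outcomes that satisfy monotonicity, with mean effect $\beta$ in every compliance type, as claimed in Section~\ref{sec:iv}.

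(iii) Given $(\pi,\delta)$, the ratio $\beta$ is affine. Given $(\pi,\beta)$ or $(\beta,\delta,m_0,y_0)$, it is constant; the latter feature has the same level sets as $(m_0,m_1,y_0,y_1)$. Given $E(D|X)$ and $E(Y|X)$, both $\mathrm{cov}(Z,D|X)=\pi(1-\pi)\delta$ and $\mathrm{cov}(Z,Y|X)$ are affine in $\mu$. Their ratio $\beta$ is affine once the former is fixed. In each case the level set is the interior of $\cT$ intersected with affine equalities and, at most, the constraint $\delta>0$ at fixed $\pi$. It is therefore convex. \hfill$\Box$

\end{document}
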